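# Exact Reformulations of Robust Expected Utility with Continuous Lotteries: Semidefinite Programs and Linear Programming Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust utility model of Hu and Mehrotra has an exact linear programming reformulation when preferences are elicited with discrete lotteries. Continuous lotteries are handled by discretization. We study how far exactness extends for $M$ scenarios with arbitrary probabilities, finite step bounds on marginal utility, and piecewise linear bounds on utility. Suppose the remaining conditions are given by piecewise polynomials which, on each piece, are all at most quadratic or all nondecreasing. Then the model has an exact semidefinite reformulation, of polynomial size for fixed degree.

We next consider instances with a single floor on the expected utility of a lottery whose c.d.f. is piecewise polynomial. The decisions guaranteeing this floor form a polytope. These polytopes always have linear formulations of polynomial size if and only if the c.d.f. is piecewise linear. For a triangular lottery and explicit rational probabilities, an exact linear formulation needs $\Omega(2^{M/2}/M)$ inequalities, while a semidefinite formulation needs only $O(M^3)$ variables.

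**Key Words:** Expected Utility, Robust Optimization, Stochastic Dominance, Semidefinite Programming, Extended Formulation

## 1 Introduction

Answers to a questionnaire restrict a decision maker's utility function but seldom determine it. Hu and Mehrotra (2012) therefore propose the model

$$\max_{x\in\mathcal X}\pi(x),\qquad \pi(x):=\min_{u\in\mathcal U}\mathbb E[u(\xi(x))],\tag{1.1}$$

where $\xi(x)$ is the random outcome of decision $x$ and $\mathcal U$ contains the risk-averse utilities consistent with the answers. Their Theorem 3.1 expresses $\pi(x)$ by a linear program when the conditions on $u$ are given by step functions and piecewise linear bounds. For other conditions they prove convergence of a discretization. We ask whether an exact formulation of polynomial size survives beyond step functions, and whether it can be linear.

Armbruster and Delage (2015) obtain exact linear programs from comparisons of finitely supported lotteries. Guo, Xu, and Zhang (2024) treat moment-type conditions by piecewise linear approximation with error bounds. For second order stochastic dominance, the linear formulations of Dentcheva and Ruszczyński (2003) and Luedtke (2008) use a finitely supported benchmark.

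Semidefinite programming is the standard tool for univariate polynomial inequalities and moment bounds (Nesterov (2000), Popescu (2005)). In (1.1), however, the break points of the relevant piecewise polynomial are the outcomes, whose order depends on $x$. A direct application of these results uses one matrix inequality for each subset of scenarios.

### 1.1 A Utility Set with Piecewise Polynomial Conditions

Let $\Theta=[0,\theta]$ and $0=t_0<\dots<t_L=\theta$. We call $J_j=[t_{j-1},t_j]$ a cell. The set $\mathcal U$ consists of the continuous nondecreasing concave functions on $\Theta$ with $u(0)=0$, $u(\theta)=1$, and

$$\underline a_j\le u'\le\overline a_j\ \text{ on }(t_{j-1},t_j),\quad j=1,\dots,L,\qquad \underline b\le u\le\overline b,\tag{1.2}$$

$$\int_\Theta\varphi^i\,du\le c_i,\quad i=1,\dots,m.\tag{1.3}$$

We make the following assumptions.

**(A1).** $\xi(x)$ takes the values $\xi_1(x),\dots,\xi_M(x)\in\Theta$ with probabilities $p_1,\dots,p_M$.

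**(A2).** The numbers $\underline a_j,\overline a_j$ are finite, the functions $\underline b,\overline b$ are affine on each cell, and $\mathcal U\neq\emptyset$.

**(A3).** In the interior of each cell, the $\varphi^i$ are polynomials of degree at most $d$, where $d\ge1$. In each such interior, either all of them have degree at most two, or all of them are nondecreasing.

Step functions satisfy both alternatives in (A3). For a lottery $Y$ with c.d.f. $F$, the complementary relationship of Hu and Mehrotra (2012) gives $\int F\,du=1-\mathbb E[u(Y)]$. The first alternative thus permits arbitrary comparisons among discrete, uniform, and triangular lotteries. It also permits two-sided bounds on the first two moments of $du$. The second permits floors $\mathbb E[u(Y)]\ge 1-c$ for all piecewise polynomial c.d.f.'s, and upper bounds on moments of any order.

### 1.2 Contributions and Organization of this Paper

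Section 2 reduces (1.1) to inequalities between a polynomial and a sum of positive parts. Section 3 shows that these inequalities have sum of squares certificates of degree

$$D:=2\lceil d/2\rceil+1,$$

regardless of $M$. This gives an exact semidefinite reformulation with $O(LM^D+m)$ variables under (A1)–(A3), for fixed $d$ (Theorem 3.6).

Section 4 studies instances with one floor condition, where a level set of $\pi$ is a polytope. For piecewise linear c.d.f.'s, a linear formulation of size $O(LM^2)$ exists. Every other piecewise polynomial c.d.f. yields instances requiring exponential size (Theorem 4.4). Section 5 gives an explicit example.

Our certificates have the form used by Sherali and Adams (1990) and Lasserre (2001). Their construction uses Markov's exponential transform (see Akhiezer and Krein (1962) and Kerov (1998)). Positivity of its Hankel forms is classical for numerical densities. We need, and prove, a version given by polynomial identities of bounded degree. For $d=1$ we are certifying a special submodular quadratic on a box. Burer, Natarajan, and Willemsen (2025) study semidefinite relaxations for that class.

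The lower bound applies a dimension count in the manner of Shoup and Smolensky (1997). Fiorini, Rothvoß, and Tiwary (2012) use a related argument, based on transcendence degree, for polygons. Fawzi, Saunderson, and Parrilo (2015) give an earlier, polynomial gap between linear and semidefinite formulations of polytopes.

## 2 Dual Description of the Utility Set

Put $\Phi^i(s)=\int_0^s\varphi^i(t)\,dt$, and write $\overline b(t)=b_j^0+b_j^1t$ on $J_j$. We introduce variables

$$
\begin{gathered}
\omega\in\mathbb R,\qquad \alpha,\beta,\delta\in\mathbb R_+^L,\qquad \eta\in\mathbb R_+^m,\\
t_{j-1}\kappa_j\le\nu_j\le t_j\kappa_j\quad(j\le L),\qquad y_k\le p_k\xi_k(x)\quad(k\le M),
\end{gathered}\tag{2.1}
$$

and define

$$
\begin{aligned}
V&=1-\omega-\sum_i c_i\eta_i+\sum_j\Big[\underline a_j\beta_j-\overline a_j\alpha_j-(1-\underline b(t_j))\delta_j+(1-b_j^0)\kappa_j-b_j^1\nu_j\Big],\\
h_j(s)&=\omega s+\alpha_j+\sum_{l<j}\big[\alpha_l-\beta_l+\delta_l(s-t_l)-\kappa_ls+\nu_l\big]+\sum_i\eta_i\Phi^i(s),\\
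H_j(s)&=(\kappa_js-\nu_j)_++\sum_k(p_ks-y_k)_+.
\end{aligned}
$$

**Proposition 2.1** *Under (A1)–(A3), $\pi(x)$ is the supremum of $V$ subject to (2.1) and*

$$h_j(t_j)-\beta_j\ge H_j(t_j),\quad j=1,\dots,L,\tag{2.2}$$

$$h_j(s)\ge H_j(s),\quad s\in J_j,\ j=1,\dots,L.\tag{2.3}$$

**Proof:** For $u\in\mathcal U$, define a finite measure $\mu$ on $(0,\theta]$ by $\mu((t,\theta])=u'(t^+)$ for $t<\theta$. Fubini's theorem gives

$$u(t)=1-\int(s-t)_+\,d\mu(s),\qquad \int\varphi^i\,du=\int\Phi^i\,d\mu.\tag{2.4}$$

Split $\mu$ into measures $\mu_j$ on the open cells and masses $w_j$ at the points $t_j$. Write $|\mu_j|$ for total mass, and put $W_j=w_j+\sum_{l>j}(|\mu_l|+w_l)$. The normalization and the bounds on $u'$ become

$$\int s\,d\mu=1,\qquad W_j+|\mu_j|\le\overline a_j,\qquad \underline a_j\le W_j.\tag{2.5}$$

We may allow $\mu_j$ to be supported on the closed cell, because $W_j\le u'\le W_j+|\mu_j|$ still holds in its interior. By concavity, the bound $u\ge\underline b$ needs to be checked only at grid points.

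Attach $\omega,\alpha_j,\beta_j$ to (2.5), $\delta_j$ to $\underline b(t_j)\le u(t_j)$, and $\eta_i$ to (1.3). Enforce $u\le\overline b$ on $J_j$ by the term

$$\kappa_j\,(u-\overline b)(\nu_j/\kappa_j)=(1-b_j^0)\kappa_j-b_j^1\nu_j-\int(\kappa_js-\nu_j)_+\,d\mu,$$

read as zero when $\kappa_j=0$. With $y_k=p_k\xi_k(x)$, the Lagrangian is

$$V+\sum_j\int(h_j-H_j)\,d\mu_j+\sum_jw_j\big[h_j(t_j)-\beta_j-H_j(t_j)\big].$$

It is concave and continuous in the multipliers. It is affine and weakly continuous on the compact set of nonnegative $(\mu_j,w_j)_j$ with total mass at most $\overline a_1$. The minimax theorem of Sion (1958) shows that $\pi(x)$ is the supremum of $V-\overline a_1\varepsilon$, where $\varepsilon\ge0$ is the largest violation in (2.2)–(2.3).

Increasing $\alpha_1$ by $\varepsilon$ removes all violations and lowers $V$ by exactly $\overline a_1\varepsilon$. Finally, decreasing $y_k$ only tightens the constraints. □

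**Remark 2.2** Constraint (2.2) is linear after adding $O(M)$ variables per cell. With equal probabilities, (2.3) is also easy. For each $n$, only the sum of the $n$ smallest $y_k$ matters, so $2(M+1)$ polynomial inequalities per cell suffice. With general probabilities, $H_j$ is a maximum of affine functions with exponentially many possible slopes.

## 3 Risk-Averse Utility Decision Making with Piecewise Polynomial Specification

Fix $p\in\mathbb R_+^N$, $y\in\mathbb R^N$, a compact interval $J=[s_0,s_1]$ with $s_0<s_1$, and a polynomial $h$. The inequality

$$h(s)\ge\sum_{k=1}^N(p_ks-y_k)_+,\qquad s\in J,\tag{3.1}$$

holds exactly when

$$P(v,s):=h(s)+\sum_{k=1}^Nv_k(y_k-p_ks)$$

is nonnegative on $[0,1]^N\times J$.

Call $v_k$, $1-v_k$, $s-s_0$, and $s_1-s$ generators. Let $\mathcal T_n(J)$ consist of all sums of terms $w\Sigma$ in which $w$ is a product of $r$ generators, $0\le r\le n$, and $\Sigma\in\mathbb R[v,s]$ is a sum of squares of degree at most $n-r$. Let $\mathcal S_n$ be the subcone that uses only the generators $v_k$ and $1-v_k$. Its squares may still involve $s$. These are finite-dimensional convex cones, so the integral of a function with values in one of them lies in that cone.

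We need four lemmas. The first is classical.

**Lemma 3.1 (Markov–Lukács; see Powers and Reznick (2000))** *A polynomial of degree at most $2n+1$ that is nonnegative on $[0,1]$ equals $t\Sigma_0(t)+(1-t)\Sigma_1(t)$, where $\Sigma_0,\Sigma_1$ are sums of squares of degree at most $2n$.*

The second uses the greedy vectors of Edmonds (1970). Write $p(S)=\sum_{k\in S}p_k$, and define $y(S)$ likewise. For a permutation $\sigma$ and a function $f$, put

$$P^\sigma_k=\sum_{l\le k}p_{\sigma(l)},\qquad g_\sigma(v)=f(0)+\sum_kv_{\sigma(k)}\big[f(P^\sigma_k)-f(P^\sigma_{k-1})\big].$$

**Lemma 3.2** *If $y(S)\ge f(p(S))$ for every $S\subseteq\{1,\dots,N\}$, then $y^Tv$ is a convex combination of the $g_\sigma(v)$ plus an element of $\mathcal S_1$.*

**Proof:** Given $v\in[0,1]^N$, let $\sigma$ sort its entries in decreasing order. Then $v$ is a convex combination of the indicator vectors of initial segments of $\sigma$, including the empty one. The affine function $y^Tv-g_\sigma(v)$ is nonnegative at these vectors, and hence at $v$.

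By the minimax theorem, one convex combination of these affine functions is nonnegative on the whole cube. Such a function is its minimum plus a nonnegative combination of the $v_k$ and $1-v_k$. □

Call $\chi$ a *selector* if it is a step function on $[0,1]$ whose values are among the polynomials $0,1,v_k,1-v_k$. We use formal Laurent series in $1/z$ with coefficients in $\mathbb R[v,s]$, expanding $1/(z-t)=\sum_{k\ge0}t^kz^{-k-1}$. The symbol $\operatorname{Res}$ denotes the coefficient of $z^{-1}$. For a selector $\chi$ and $g\in\mathbb R[z,v,s]$, define

$$B_t=\exp\Big(-\int_0^t\frac{\chi(r)}{z-r}\,dr\Big),\qquad I_t(g)=\operatorname{Res}\frac{g^2B_t}{z-t},\qquad K_t(g)=-\operatorname{Res}\,g^2B_t.$$

**Lemma 3.3** *If $g$ has total degree at most $n$, then $I_t(g)\in\mathcal S_{2n}$ and $K_t(g)\in\mathcal S_{2n+1}$ for all $t\in[0,1]$.*

**Proof:** Let $G_t=B_t/(z-t)$. Away from the jumps of $\chi$,

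$$\partial_tB_t=-\chi(t)G_t,\qquad \partial_tG_t=(1-\chi(t))\frac{G_t}{z-t}.$$

Since $B_0=1$, the first equation gives

$$K_t(g)=\int_0^t\chi(r)I_r(g)\,dr.\tag{3.2}$$

Let $T_rg=(g(z)-g(r))/(z-r)$. This operator lowers both the total degree and the degree in $z$. Picard iteration for the equation

$$g_r=g+\int_r^t(1-\chi(r'))\,T_{r'}g_{r'}\,dr',\qquad 0\le r\le t,$$

therefore terminates, and it gives a solution $g_r$ of total degree at most $n$. We have the identity

$$\frac{g_r^2}{z-r}=\frac{g_r(r)^2}{z-r}+2g_r\,T_rg_r-(z-r)(T_rg_r)^2.$$

Multiply it by $(1-\chi(r))G_r$. The first term on the right becomes $O(z^{-2})$. The second becomes $-2g_r(\partial_rg_r)G_r$. Hence

$$\frac{d}{dr}I_r(g_r)=(1-\chi(r))K_r(T_rg_r).$$

As $G_0=1/z$, integration gives

$$I_t(g)=g_0(0)^2+\int_0^t(1-\chi(r))K_r(T_rg_r)\,dr.\tag{3.3}$$

For $n=0$ the integral vanishes. Equations (3.3) and (3.2) now prove both claims by induction on $n$. □

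For $c\in[0,1)$ and a real polynomial $\rho$, define

$$\Lambda_c(\rho)=\int_c^1\chi(t)(t-s)\rho(t)\,dt+\int_c^s(s-t)\rho(t)\,dt\ \in\mathbb R[v,s],$$

and put $\bar\chi=c+\int_c^1\chi(t)\,dt$.

**Lemma 3.4** *If $q\in\mathbb R[t]$ has degree at most $n$, then*

$$\Lambda_c\big((t-c)q^2\big)\in(s-c)\Sigma+\mathcal S_{2n+3}$$

*for a sum of squares $\Sigma$ of degree at most $2n+2$. For $q=1$ one can take $\Sigma=(s-\bar\chi)^2/6$.*

**Proof:** Translating $s$ and $t$, and extending $\chi$ by zero, we may assume $c=0$. Put

$$A=1-s/z,\qquad B=B_1,\qquad C_\lambda=(1-\lambda)A+\lambda B,\qquad Q=(z-s)q(z).$$

Since $\log A=-\int_0^s dt/(z-t)$, we have

$$\Lambda_0(tq^2)=\operatorname{Res}\,(zq)^2A(\log A-\log B)=\int_0^1\operatorname{Res}\frac{(zq)^2A(A-B)}{C_\lambda}\,d\lambda.$$

Now $A-B=(A-C_\lambda)/\lambda$ and $zqA=Q$. Moreover, $(zq)^2A$ is a polynomial in $z$. The integrand thus equals $\lambda^{-1}\operatorname{Res}(Q^2/C_\lambda)$.

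Let $g_\lambda$ be the polynomial part, in $z$, of $Q/C_\lambda$. Then $C_\lambda(Q/C_\lambda-g_\lambda)^2=O(z^{-2})$. Expanding and using $\operatorname{Res}(Qg_\lambda)=0$ gives

$$\operatorname{Res}\frac{Q^2}{C_\lambda}=-\operatorname{Res}\,g_\lambda^2C_\lambda=(1-\lambda)s\,g_\lambda(0)^2+\lambda K_1(g_\lambda).$$

The coefficients of $g_\lambda$ are polynomial in $\lambda$, and $g_0=zq$. Thus $g_\lambda(0)=\lambda e_\lambda$ for some $e_\lambda\in\mathbb R[\lambda,v,s]$. It follows that

$$\Lambda_0(tq^2)=s\int_0^1\lambda(1-\lambda)e_\lambda^2\,d\lambda+\int_0^1K_1(g_\lambda)\,d\lambda.$$

The coefficient of $z^{-k}$ in $A$ and in $B$ has degree at most $k$ in $(v,s)$. The same then holds for $1/C_\lambda$. Hence $g_\lambda$ has total degree at most $n+1$ in $(z,v,s)$, and Lemma 3.3 proves the first claim. For $q=1$ we obtain $g_\lambda=z+\lambda(\bar\chi-s)$, which proves the second. □

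**Proposition 3.5** *Suppose that $h$ has degree at most three, or that $h$ is convex on $J$ and has degree at most $d+1$. Then (3.1) holds if and only if $P\in\mathcal T_D(J)$.*

**Proof:** Sufficiency is immediate. For necessity, rescale so that $J=[0,1]$.

*Step 1: the shape of $h$.* If $h$ is convex on $J$, set $c=0$. Otherwise write

$$h(s)=es^3-e's^2+\text{an affine function}.$$

The substitution $(v,s)\mapsto(\mathbf 1-v,1-s)$ preserves the form of $P$ and the cone, so we may assume $e\ge0$. Then $e'>0$.

If $e'\ge2e$, the difference between $h$ and its chord on $[0,1]$ is

$$s(1-s)\big[(e'-2e)+e(1-s)\big]\in\mathcal T_3(J).$$

Replacing $h$ by the chord keeps $P$ nonnegative, because the result is affine in $s$ and unchanged at the endpoints. This reduces the claim to the convex case. If $e'<2e$, set $c=e'/(2e)$. Then $h(s)=es(s-c)^2$ plus an affine function.

In both remaining cases, $h$ is convex on $[c,1]$. Its tangent at $c$ passes through $(0,h(0))$ and lies below $h$ on $[0,1]$.

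*Step 2: reduction to $\Lambda_c$.* Let $f(a)=\max_{s\in[0,1]}(as-h(s))$. Then $f'=\tau$ almost everywhere, where $\tau(a)$ is a maximizer. Put $a_0=h'(c)$ and $a_1=h'(1)$. By Step 1, $\tau=0$ below $a_0$, $\tau=1$ above $a_1$, and $\tau$ inverts $h'|_{[c,1]}$ between them.

Condition (3.1) gives $y(S)\ge f(p(S))$ for all $S$. By Lemma 3.2, it suffices to treat

$$P_\sigma=h(s)-s\,p^Tv+g_\sigma(v).$$

Define $\psi(a)=v_{\sigma(k)}$ on $(P_{k-1}^\sigma,P_k^\sigma]$. Put $\psi=1$ for $a\le0$ and $\psi=0$ for $a>P_N^\sigma$. For $a_-\le\min\{0,a_0\}$ we have $f(0)=-h(0)+\int_{a_-}^0\tau$. Therefore

$$P_\sigma=h(s)-h(0)-a_-s+\int_{a_-}^\infty\psi(a)(\tau(a)-s)\,da.$$

Split the integral at $a_0$ and $a_1$, and substitute $a=h'(t)$ in the middle part. Since $h(s)-h(0)-a_0s=\int_c^s(s-t)h''(t)\,dt$, we obtain

$$P_\sigma=\Lambda_c(h'')+s\int_{-\infty}^{a_0}(1-\psi)\,da+(1-s)\int_{a_1}^\infty\psi\,da,$$

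with selector $\chi(t)=\psi(h'(t))$ on $[c,1]$. The last two terms belong to $\mathcal T_2(J)$.

*Step 3: the convex case.* Let $n=\lceil d/2\rceil-1$, so that $D=2n+3$. By Lemma 3.1, $h''$ is a sum of terms $tq^2$ and $(1-t)q^2$ with $\deg q\le n$. Lemma 3.4 handles the former. For $s\in[0,1]$,

$$\Lambda_0(\rho)=\int_0^1\big(\chi(t)-\mathbf 1\{t<s\}\big)(t-s)\rho(t)\,dt.$$

This polynomial is unchanged if $s$, $\chi(t)$, and $\rho(t)$ are replaced by $1-s$, $1-\chi(1-t)$, and $\rho(1-t)$. Hence Lemma 3.4 also handles the latter terms.

*Step 4: the nonconvex cubic.* Here $h''(t)=e[6(t-c)+2c]$. Direct expansion gives

$$\Lambda_c(1)=\tfrac12(s-\bar\chi)^2+\iint_{c<r<t<1}(1-\chi(r))\chi(t)\,dr\,dt.$$

Together with Lemma 3.4, this yields

$$\Lambda_c(h'')\in e\,[(s-c)+c]\,(s-\bar\chi)^2+\mathcal S_3=e\,s(s-\bar\chi)^2+\mathcal S_3\subseteq\mathcal T_3(J).\qquad\square$$

**Theorem 3.6** *Under (A1)–(A3), for every $x\in\mathcal X$, $\pi(x)$ is the supremum of $V$ subject to (2.1), (2.2), and*

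$$h_j(s)+v_{M+1}(\nu_j-\kappa_js)+\sum_{k=1}^Mv_k(y_k-p_ks)\in\mathcal T_D(J_j),\quad j=1,\dots,L.\tag{3.4}$$

*For fixed $d$, this is a semidefinite program with $O(LM^D+m)$ scalar variables and constraints. For $d\le2$, it has $O(LM)$ matrix variables of order $M+3$ and $O(LM^3+m)$ further variables.*

**Proof:** On $J_j$, the function $h_j$ is affine plus $\sum_i\eta_i\Phi^i$ with $\eta\ge0$. By (A3), it satisfies the hypothesis of Proposition 3.5. Also $\kappa_j\ge0$ by (2.1). Hence (2.3) and (3.4) are equivalent, and Proposition 2.1 applies.

The coefficients of the polynomial in (3.4) are affine in the optimization variables. There are $O(M^r)$ products of $r$ generators. Each multiplies a sum of squares described by a positive semidefinite Gram matrix of order $O(M^{\lfloor(D-r)/2\rfloor})$. Matching coefficients gives $O(M^D)$ linear equations per cell. For $D=3$, the nonscalar Gram matrices are indexed by $1,s,v_1,\dots,v_{M+1}$. □

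**Corollary 3.7** *Under (A1)–(A3), adding $x\in\mathcal X$ as a variable in Theorem 3.6 gives a problem with the same optimal value as (1.1). It is a semidefinite program if $\mathcal X$ is a polyhedron and each $\xi_k$ is affine.*

## 4 Linear Formulations with a Single Floor Condition

A linear formulation cannot exist for a set with a curved boundary. We now show that linear programming can also fail when the set to be described is a polytope. A *linear formulation* of a polytope is a polyhedron that projects onto it. Its *size* is its number of inequalities, and arbitrary real coefficients are allowed.

Let $Y$ be a lottery supported in $[t_*,\theta]$, where $t_*>0$. Assume its c.d.f. $F$ is a polynomial of degree at most $d$ in each open cell. Put

$$\Phi(s)=\int_0^sF(t)\,dt=\mathbb E[(s-Y)_+],\qquad f(a)=\max_{s\in\Theta}(as-\Phi(s)).$$

Choose $r<\theta$ with $\Phi(r)>0$, and set $c=\Phi(r)/\theta$. Consider the instance with $\mathcal X=[r,\theta]^M$, $\xi_k(x)=x_k$, and utility conditions

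$$0\le u'\le1/t_*,\qquad 0\le u\le1,\qquad \mathbb E[u(Y)]\ge1-c.$$

Define the acceptance set $\mathcal A=\{x\in\mathcal X:\pi(x)\ge1-c\}$.

**Lemma 4.1** *The set $\mathcal A$ consists of the $x\in\mathcal X$ whose outcome dominates $Y$ in second order. It is the polytope*

$$\mathcal A=\Big\{x\in\mathcal X:\sum_{k\in S}p_kx_k\ge f(p(S))\text{ for all }S\Big\}.\tag{4.1}$$

*If $p(S)>0$ and $f(p(S))\ge r\,p(S)$, then $\min_{x\in\mathcal A}\sum_{k\in S}p_kx_k=f(p(S))$.*

**Proof:** Put $H(s)=\sum_kp_k(s-x_k)_+$. Dominance means $H\le\Phi$ on $\Theta$, which is the system in (4.1). If it holds, (2.4) gives

$$1-\mathbb E[u(\xi(x))]=\int H\,d\mu\le\int\Phi\,d\mu\le c\qquad\text{for all }u\in\mathcal U.$$

Conversely, let $x\in\mathcal A$. For $s<r$ we have $H(s)=0$. For $s\ge r$, set $w=c/\Phi(s)\le1/\theta$. The utility

$$u(t)=1-w(s-t)_+-(1-ws)(1-t/t_*)_+$$

belongs to $\mathcal U$. Hence $1-wH(s)\ge1-c$, that is, $H(s)\le\Phi(s)$.

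For the last claim, put $a=p(S)$. Take $x_k=f(a)/a$ on $S$ and $x_k=\theta$ elsewhere. The function $f$ is convex, vanishes at zero, and has slope at most $\theta$. Thus $x\in\mathcal X$, and for any $S'$,

$$f(p(S'))\le p(S'\cap S)\,f(a)/a+\theta\,p(S'\setminus S)=\sum_{k\in S'}p_kx_k.$$

So $x\in\mathcal A$, and it attains the bound. □

**Lemma 4.2** *Let $\mathbb K\subseteq\mathbb C$ be a field. Let $\gamma_1,\dots,\gamma_n$ be the minima, over a polytope in $\mathbb R^M$, of real linear functions with coefficients in $\mathbb K$. If $\gamma_i\notin\mathbb K(\gamma_1,\dots,\gamma_{i-1})$ for every $i$, then every linear formulation of the polytope has size*

$$R\ge\sqrt{\frac{n}{2\log_2(n+1)}}-M.$$

**Proof:** We may assume $R\le n$. Since the polytope is bounded, the projection annihilates the lineality space of the formulation. Passing to slack variables, we can write the polytope as

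$$\{Tw+w^0: Aw=b,\ w\in\mathbb R_+^R\},$$

where $A$ has full row rank. The data $T,w^0,A,b$ have at most $(R+M)(R+1)$ entries.

Each minimum is attained at a basic solution. By Cramer's rule, $\gamma_i=N_i/D_i$, where $N_i$ and $D_i\ne0$ are values of polynomials over $\mathbb K$, of degree at most $R+1$, in these entries.

The hypothesis implies, by induction, that the $2^n$ products $\prod_{i\in I}\gamma_i$ are linearly independent over $\mathbb K$. Multiply each by $\prod_{i=1}^nD_i$. The results lie in the $\mathbb K$-span of the monomials of degree at most $n(R+1)$ in the entries. Therefore

$$2^n\le\big(n(R+1)+1\big)^{(R+M)(R+1)}\le(n+1)^{2(R+M)^2}.\qquad\square$$

Suppose now that $F$ has degree at least two in some open cell. In the next lemma, $F$ and $\Phi$ denote their polynomial expressions in that cell. Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $\Phi$. This field is countable. Thus $p_1,\dots,p_{M-1}$ are algebraically independent over $\Bbbk$ for almost every probability vector $p$.

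**Lemma 4.3** *Fix such a $p$, and let $\mathbb K=\Bbbk(p_1,\dots,p_{M-1})$. Consider nonempty sets $S\subseteq\{1,\dots,M-1\}$ with $p(S)=F(\tau_S)$ for some $\tau_S$ in the open cell. None of the numbers $\gamma_S=f(p(S))$ belongs to the field generated over $\mathbb K$ by the others.*

**Proof:** We have $\gamma_S=\tau_SF(\tau_S)-\Phi(\tau_S)$. Choose a root $\tau_0\in\Bbbk$ of $F'$, and let $e\ge2$ be its multiplicity as a root of $F-F(\tau_0)$.

Fix $S$ and $k\in S$, and put $\varepsilon=p(S)-F(\tau_0)$. Let $\Omega$ be the algebraic closure of $\Bbbk(p_l:l\le M-1,\ l\ne k)$. Then $\varepsilon$ is transcendental over $\Omega$, so $\mathbb K$ embeds in the Laurent series field $\Omega((\varepsilon))$.

For $S'\ne S$, the value of $p(S')$ at $\varepsilon=0$ is a nonconstant affine function of the remaining $p_l$. It is therefore not a critical value of $F$. By Hensel's lemma, $F(T)-p(S')$ splits over $\Omega((\varepsilon))$.

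The polynomial $F(T)-p(S)$ is irreducible over $\mathbb K$, by Gauss's lemma and its linearity in $p_k$. It has a Puiseux root $T_0$ such that $T_0-\tau_0$ has order $1/e$ in $\varepsilon$. The Puiseux series over $\Omega$ form an algebraically closed field. We can thus extend the embedding to all the $\tau_{S'}$ while sending $\tau_S$ to $T_0$. Every $\gamma_{S'}$ with $S'\ne S$ is sent into $\Omega((\varepsilon))$.

Finally, consider

$$G(T)=(T-\tau_0)F(T)-\Phi(T)+\Phi(\tau_0).$$

Since $G(\tau_0)=0$ and $G'=(T-\tau_0)F'$, it vanishes to order exactly $e+1$ at $\tau_0$. The image of $G(\tau_S)=\gamma_S-\tau_0p(S)+\Phi(\tau_0)$ has the noninteger order $(e+1)/e$. Hence $\gamma_S$ is not sent into $\Omega((\varepsilon))$. □

**Theorem 4.4** *Fix a lottery $Y$ as above.*

1. *For every $r$ and $p$, the polytope $\mathcal A$ is the projection of the feasible set of a semidefinite program with $O(LM^D)$ scalar variables.*
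2. *If $F$ is affine in every open cell, then for every $r$ and $p$, $\mathcal A$ has a linear formulation of size $O(LM^2)$.*
3. *Otherwise there are $r$ and $\epsilon_0>0$ with the following property. For all large $M$ and almost every $p$ with $\max_kp_k\le2/M$, every linear formulation of $\mathcal A$ has size at least $2^{\epsilon_0M}$.*

**Proof:** *Part 1.* Apply Proposition 3.5 to $H\le\Phi$ on each cell, where $\Phi$ is convex.

*Part 2.* Following Yannakakis (1991), we factor the slacks in (4.1). It suffices to give $O(LM^2)$ nonnegative functions on $\{0,1\}^M$, independent of $x$, whose conic hull contains

$$v\mapsto\sum_kp_kx_kv_k-f(p^Tv)$$

for every $x\in\mathcal A$. The coefficients of these functions then serve as the additional variables. By Lemma 3.2, we need only represent

$$g_\sigma(v)-f(p^Tv)=\int_0^1\psi(a)f'(a)\,da-\int_0^{p^Tv}f'(a)\,da,\tag{4.2}$$

with $\psi$ as in the proof of Proposition 3.5.

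On $[0,1]$, the derivative $f'$ is the quantile function of $Y$. It is a constant plus a nonnegative combination of $O(L)$ steps and ramps. The constant contributes zero to (4.2). For a ramp $\min\{(a-a_0)_+,\ell\}$, put

$$n_-=\int_0^{a_0}(1-\psi),\qquad n_0=\int_{a_0}^{a_0+\ell}\psi,\qquad n_+=\int_{a_0+\ell}^1\psi,$$

$$\Delta=p^Tv-a_0=n_0+n_+-n_-,\qquad E=\iint_{a_0<a'<a<a_0+\ell}(1-\psi(a'))\psi(a)\,da'\,da.$$

The ramp contributes

$$
E+\begin{cases}
\tfrac12n_0^2+\ell n_+,&\Delta\le0,\\[2pt]
\tfrac12n_-(n_0+\Delta)+\tfrac12n_+\big[(\ell-n_0)+(\ell-\Delta)\big],&0<\Delta<\ell,\\[2pt]
\tfrac12(\ell-n_0)^2+\ell n_-,&\Delta\ge\ell.
\end{cases}
$$

With $\ell=0$ in the definitions, a unit step at $a_0$ contributes $n_+$ if $\Delta\le0$ and $n_-$ otherwise.

Each of $n_-,n_0,\ell-n_0,n_+$ is a nonnegative combination of the $v_k$ and $1-v_k$. We therefore take all products of at most two of the $v_k$ and $1-v_k$, including the empty product. For each step or ramp, we multiply them by the indicator of each case. In the middle case we also multiply them by $\Delta$ and by $\ell-\Delta$. These $O(LM^2)$ functions are nonnegative and do not depend on $\sigma$ or $x$.

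*Part 3.* Choose $s'<s''$ in an open cell where $F$ has degree at least two. Put $a'=F(s')$ and $a''=F(s'')$, so that $0<a'<a''\le1$. Set

$$r=f(a')/a'=\mathbb E[Y\mid Y\le s'].$$

This conditional distribution is nondegenerate, so $\Phi(r)>0$. Convexity gives $f(a)\ge ra$ for $a\ge a'$.

Choose $Z\subseteq\{1,\dots,M-1\}$ with $|Z|=\lfloor(a''-a')M/4\rfloor$. Then $p(Z)\le(a''-a')/2$. For large $M$, there is a set $S_0$ disjoint from $Z\cup\{M\}$ with $a'<p(S_0)\le a'+2/M$. All $n=2^{|Z|}$ sets $S$ with $S_0\subseteq S\subseteq S_0\cup Z$ satisfy $a'<p(S)<a''$.

By Lemma 4.1, the corresponding numbers $f(p(S))$ are minima over $\mathcal A$ of linear functions with coefficients in $\mathbb K$. Lemmas 4.3 and 4.2 give the bound. □

## 5 Case Study: A Triangular Lottery

The lower bound also occurs with rational data. An investor chooses a payoff $x_k\in[3/2,2]$ in each of $M$ states. Her utility is normalized on $[0,2]$ and satisfies $u'\le1$. She reports that $\mathbb E[u(Y)]\ge47/48$, where $Y$ has the triangular density $2(t-1)$ on $[1,2]$. The state probabilities are

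$$p_k=2^{k-1}/Q,\qquad Q=2^M-1.$$

**Corollary 5.1** *In this instance, the set of payoffs with $\pi(x)\ge47/48$ is a polytope with a semidefinite formulation in $O(M^3)$ scalar variables. Every linear formulation of it has size $\Omega(2^{M/2}/M)$.*

**Proof:** This is the instance of Section 4 with $\theta=2$, $t_*=1$, and $r=3/2$. Indeed, $\Phi(s)=(s-1)_+^3/3$, so $c=1/48$. Theorem 4.4 with $d=2$ gives the semidefinite formulation.

For $a\in[0,1]$ we have $f(a)=a+\tfrac23a^{3/2}$, so $f(a)\ge ra$ when $a\ge9/16$. Each prime $q$ with $9Q/16\le q<Q$ equals $Q\,p(S)$ for some $S$. By Lemma 4.1, the associated minimum over $\mathcal A$ is

$$\frac qQ+\frac{2q}{3Q^2}\sqrt{qQ}.$$

None of these primes divides $Q$, so distinct products of the numbers $qQ$ have distinct squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch (1940)). Lemma 4.2 therefore applies with $\mathbb K=\mathbb Q$. By the prime number theorem, $n$ is of order $2^M/M$, which gives the stated bound. □

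## 6 Conclusions

Under (A1)–(A3), the robust utility model has an exact semidefinite reformulation of polynomial size for fixed degree and arbitrary scenario probabilities. The linear reformulation of Hu and Mehrotra (2012) has no such extension. For the acceptance sets of Section 4, linear formulations of polynomial size are always available precisely when the lottery has a piecewise linear c.d.f.

The lower bounds concern exact formulations and do not exclude small approximate ones. Theorem 3.6 does not cover curved bounds on $u$ or $u'$, or two-sided conditions of degree three and higher. We leave these cases open.
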